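# A Lifting Preconditioner for Sparse Linear Systems with Subquadratic Bit Cost per Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

In exact arithmetic, the number of conjugate gradient (CG) iterations needed to solve $Ax=b$ with $A\succeq I$ is controlled by $\log\det A$. Ellipsoid preconditioning was proposed in the hope of retaining such behavior under rounding, but, like an explicit inverse, it may cost $n^2$ operations per application. We construct a cheaper preconditioner and measure its cost in bit operations.

Let $A$ be a nonsingular $n\times n$ integer matrix with $m$ nonzeros, whose entries and condition number are polynomially bounded. After a randomized setup of $\tilde O(mn)$ bit operations, every system with a polynomially bounded integer right-hand side can be solved to relative residual $\epsilon$ in $\tilde O((m\sqrt n+n^{1.63})\log(2/\epsilon))$ bit operations. For $m=\tilde O(n)$, this is subquadratic in $n$ whatever the sparsity pattern.

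For symmetric $A\succeq I$ with dyadic entries of $O(\log n)$ bits, we solve one system in $\tilde O(m(1+\log\det A)\log(2/\epsilon))$ expected bit operations and $\tilde O(n)$ workspace. If at most $k$ eigenvalues exceed $\nu$, we match the operation count $\tilde O(m(k+\sqrt\nu))$ of exact CG at inverse polynomial accuracy, provided that $\nu\le m^{0.74}$ or $k\le\sqrt m$. The algorithms require exact products with short integer vectors, and the fractional exponents rely on fast matrix multiplication.

**Keywords:** Sparse linear systems, preconditioning, conjugate gradient algorithm, $p$-adic lifting, bit complexity.

**AMS subject classifications:** 65F08, 65F10, 65F50, 68W20, 68W30.

## 1 Introduction

This paper concerns the cost of solving $Ax=b$ when $A$ is a large, ill-conditioned $n\times n$ matrix with $m$ nonzero entries. A direct method invests in a factorization and reuses it for every right-hand side. For a general sparsity pattern the factors fill in, so that each reuse costs on the order of $n^2$ operations. An iterative method avoids fill-in, but its convergence depends on the spectrum of $A$.

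The conjugate gradient (CG) method depends on the spectrum very favorably in exact arithmetic. If $A\succeq I$ and at most $k$ eigenvalues exceed $\nu$, it needs $k+O(\sqrt\nu\log(2/\epsilon))$ iterations [2]. The known finite-precision guarantees can be far weaker [13, 19]. Monteiro, O'Neal and Nemirovski [18] proposed to build a preconditioner during the iteration, using rank-one updates whose number is controlled by $\log\det A$. They proved a bound of $O(\log\det A+\sqrt n\log\epsilon^{-1})$ steps; Dunagan and Harvey [7] later developed a related method. The analysis in [18] assumes exact arithmetic, as its authors point out. Moreover, after many updates their preconditioner is as expensive to apply as a dense inverse.

We address both difficulties in the bit model. In the following summary, all input numbers have $O(\log n)$ bits, and the condition number and $\epsilon^{-1}$ are polynomial in $n$. All algorithms are randomized.

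1. **General matrices** (Theorem 2.6). After a setup of $\tilde O(mn)$ bit operations, each right-hand side costs $\tilde O(m\sqrt n+n^{1.63})$. The right-hand sides may depend on earlier solutions.
2. **Outlying eigenvalues** (Theorem 4.1 and Corollary 4.2). Let $A\succeq I$ have at most $k$ eigenvalues above $\nu$. Then $\tilde O(m(k+\sqrt\nu))$ bit operations suffice if $\nu\le m^{0.74}$ or $k\le\sqrt m$. If each row has polylogarithmically many nonzeros, then $\tilde O(k^2+\sqrt\nu\,(n+k^{1.63}))$ suffice for all $k$ and $\nu$.
3. **The determinant bound** (Theorem 4.3). If $A\succeq I$, then $\tilde O(m(1+\log\det A))$ expected bit operations and $\tilde O(n)$ bits of workspace suffice. No estimate of $\det A$ is needed.

The closest earlier result, and the basis of ours, is due to Kelner [15]. He observed that a small perturbation makes a multiple of $A$ congruent to the identity modulo an integer $R$. Each step of Dixon's lifting [6] then needs only one product with a short vector, and one system can be solved in $\tilde O(mn)$ bit operations. For $m=\tilde O(n)$ this improved on the block Krylov solvers of Peng and Vempala [22] and Nie [21]. Those solvers produce an implicit inverse, but the bounds we know for applying it contain a term $n^2$; see [11]. Over finite fields, Eberly et al. [8] give representations of the inverse that can be applied in subquadratic time. To our knowledge, result 1 is the first subquadratic bit bound per right-hand side for real approximate solutions of general sparse systems. For $m=\tilde O(n)$, it solves $n^{0.37}$ successive systems within the bound that [15] gives for one.

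Several other ideas have precedents. Restarting a lifting from intermediate residuals, and trading long numbers for matrix products, are central to Storjohann's high-order lifting [23] and resemble the baby-step/giant-step technique in [14]. Perturbations that alter the Smith form appear in [9], and compact descriptions of an inverse modulo the integers appear in [3]. Solvers with nearly linear workspace are studied in [17]. Our reduction from outlying eigenvalues to a small system is a variant of Nyström preconditioning [10, 5], in which the small system is normally formed and factored as a dense matrix. Related questions for sparse matrices are posed in [1, Section 2.4].

Subsection 1.1 fixes the computational model. Section 2 develops the new preconditioner for general matrices. Section 3 reviews a stable outer iteration and shows how to confine the large eigenvalues to a small system. Section 4 combines these tools for positive definite matrices, and Section 5 discusses what remains open.

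### 1.1 Terminology and Notation

Throughout, $K=2^L$, where $L\ge10$ is an integer and $K\ge n$. A number is *short* if it equals $a/2^j$ for an integer $a$ of $O(L)$ bits and $0\le j=O(L)$. A vector is short if its entries are. The notation $\tilde O$ hides powers of $\log(nL)$, and $O^*$ hides powers of $L$. The Euclidean and spectral norms are written $\|\cdot\|$. The maximum norm and its induced matrix norm are written $\|\cdot\|_\infty$. For $0<\epsilon<1$, an *$\epsilon$-solution* of $Ax=b$ is a vector with $\|b-Ax\|\le\epsilon\|b\|$.

A matrix $A$ has *product cost* $m\ge n$ if its product with a short vector, and that of $A^T$, can be computed exactly in $\tilde O(mL)$ bit operations. A nonsingular matrix with $m$ short nonzero entries has this property. *Workspace* excludes the output and the memory of the product routine.

The expression $a\bmod q$ denotes the residue in $[0,q)$, and the *symmetric residue* is the one in $(-q/2,q/2]$. Integer multiplication, division and modular inversion take nearly linear time. The same is true of rational reconstruction [24]: if $2XY<q$, there is at most one reduced fraction $x/y$ with $|x|\le X$, $0<y\le Y$, $\gcd(y,q)=1$ and $x\equiv cy\pmod q$, and it can be found from $c$ and $q$ in nearly linear time.

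Finally, put $\theta:=0.26$. Le Gall [16] proved that the exponent for multiplying a $t^2\times t$ matrix by a $t\times t$ matrix is less than $3.26$, and the exponent is unchanged when the three dimensions are permuted. Recursive use of a fixed bilinear algorithm over $\mathbb Q$ lengthens the numbers by only $O(\log t)$ bits. For $t\le n$ and short integer entries, these products therefore cost $\tilde O(t^{3+\theta}L)$ bit operations.

## 2 The Checkpointed Lifting Algorithm

Subsection 2.1 presents the algorithm for an integer matrix $M$ with three convenient properties. Subsection 2.2 shows that a small random perturbation of a multiple of $A$ has these properties.

### 2.1 Motivation from Dixon's Lifting

Let $R:=K^{20}$. Suppose that $M\in\mathbb Z^{n\times n}$ and $g,h\in\mathbb Z^n$ satisfy:

**P1.** $M\equiv I\pmod R$.

**P2.** $\|M\|_\infty,\|M^T\|_\infty\le R^3/2$, $\ \|M^{-1}\|_\infty\le1$, and $\|g\|_\infty,\|h\|_\infty\le R$.

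**P3.** The integers $\det M$ and $h^T\operatorname{adj}(M)\,g$ are relatively prime.

Assume also that $M$ has product cost $m$. The first lemma is Dixon's lifting in the form exploited by Kelner.

**Lemma 2.1** *Let $v$ be an integer vector with entries of $O(jL)$ bits. Then $M^{-1}v\bmod R^j$ can be computed in $\tilde O(mjL)$ bit operations. The same holds for $M^T$.*

**Proof:** Write $v\bmod R^j=\sum_{i<j}R^iv_i$ in base $R$. Starting with $w_0=0$, set
$$y_i=(v_i+w_i)\bmod R,\qquad w_{i+1}=(v_i+w_i-My_i)/R .$$
The division is exact by P1, and P2 gives $\|w_i\|_\infty\le R^3$ by induction. Hence each step involves only short vectors. Since $\sum_{i<j}R^i(v_i-My_i)=R^jw_j$, the required vector is $\sum_{i<j}R^iy_i$. ∎

In general $M^{-1}v$ has denominators with on the order of $n$ digits in base $R$, and that many lifting steps are needed to recover it. However, if $M^{-1}v$ is an *integer* vector with about $t$ digits, then about $t$ steps suffice. We will therefore multiply $v$ by a number $N$ of about $t$ digits and subtract a relatively small vector $r$, chosen so that $Nv-r\in M\mathbb Z^n$.

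Property P3 reduces membership in $M\mathbb Z^n$ to a single congruence. Define
$$\Delta:=|\det M|,\qquad \varphi(v):=\Delta\,h^TM^{-1}v\in\mathbb Z\quad(v\in\mathbb Z^n).$$
By P1, $\Delta$ is odd. By P2,
$$\Delta\le R^{3n},\qquad |\varphi(v)|\le R^{3n+3}\quad\text{whenever }\|v\|_\infty\le R. \tag{1}$$

**Lemma 2.2** *An integer vector $v$ belongs to $M\mathbb Z^n$ if and only if $\varphi(v)\equiv0\pmod\Delta$.*

**Proof:** The homomorphism $\varphi:\mathbb Z^n\to\mathbb Z/\Delta\mathbb Z$ is onto, because $\varphi(g)$ is a unit by P3. Its kernel thus has index $\Delta$. The kernel contains $M\mathbb Z^n$, which also has index $\Delta$. ∎

The coefficients of $\varphi$ may occupy on the order of $n^2$ digits, which is more than we can afford to read. We keep only some intermediate residuals of two liftings. Fix an integer $1\le t\le\sqrt n$, and let
$$Q:=R^t,\qquad N:=R^{t+4},\qquad s:=\lceil(6n+4)/t\rceil .$$
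Set $g_0=g$ and $h_0=h$, and for $0\le j<s$ define
$$\begin{aligned}
u_j&=M^{-1}g_j\bmod Q, & g_{j+1}&=(g_j-Mu_j)/Q,\\
z_j&=M^{-T}h_j\bmod Q, & h_{j+1}&=(h_j-M^Tz_j)/Q.
\end{aligned}\tag{2}$$
We call the integer vectors $g_j,h_j$ *checkpoints*. By P2 and induction,
$$\|g_j\|_\infty,\ \|h_j\|_\infty\le R^3. \tag{3}$$
The first line of (2) implies
$$Q^jg_s-g_{s-j}\in M\mathbb Z^n\qquad(0\le j\le s). \tag{4}$$
The second line telescopes to $h=\sum_{j<s}Q^jM^Tz_j+Q^sh_s$. Since $\Delta M^{-1}$ is integral, it follows that
$$\varphi(v)\equiv\Delta\sum_{j<s}Q^j\,z_j^Tv\pmod{Q^s}. \tag{5}$$

**Algorithm CL**

**Setup:** Given $M,g,h$ and $t$.

1. Compute and store the checkpoints. Record the numbers $z_j^Tg$, but discard the vectors $u_j$ and $z_j$.
2. Recover $\varphi(g)/\Delta$ from $\sum_{j<s}Q^jz_j^Tg\bmod Q^s$ by rational reconstruction, with the bounds (1).
3. Store $\Delta$ and $\mu:=NQ^s\varphi(g)^{-1}\bmod\Delta$.

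**Solve:** Given $v\in\mathbb Z^n$ with $\|v\|_\infty\le R$.

4. Compute $y=M^{-1}v\bmod R^{t+2}$.
5. For $0\le j<s$, let $a_j$ be the symmetric residue of $h_j^Ty-Qh_{j+1}^Ty$ modulo $R^{t+2}$.
6. Let $f$ be the symmetric residue of $\Delta\sum_{j<s}Q^ja_j$ modulo $Q^s$.
7. Write $\gamma:=\mu f\bmod\Delta$ in base $Q$ as $\sum_{j<s}\gamma_jQ^j$, and set $r=\sum_{j<s}\gamma_j\,g_{s-j}$.
8. Return the symmetric residue $z$ of $M^{-1}(Nv-r)$ modulo $R^{t+6}$.

Steps 5 and 7 each multiply a matrix of short numbers by a vector of long numbers. Once the long numbers are split into digits, both become matrix-matrix products. This is how fast matrix multiplication helps with a single right-hand side.

**Theorem 2.3** *Assume P1–P3, and let $M$ have product cost $m$. Then:*

*(a) The output of Algorithm CL satisfies $\|v-Mz/N\|_\infty\le1$.*

*(b) The setup costs $\tilde O(mnL)$ bit operations, and each solve costs $\tilde O((mt+n^2t^{\theta-1})L)$.*

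*(c) Alternatively, the setup and each solve can be performed in $\tilde O(mnL)$ bit operations with $\tilde O(nL)$ bits of workspace.*

**Proof:** We begin with (a). The fraction $\varphi(g)/\Delta$ is reduced by P3, its denominator is odd, and $Q^s\ge R^{6n+4}>2R^{3n+3}R^{3n}$. Hence (1) and (5) show that step 2 recovers both $\varphi(g)$ and $\Delta$.

By (2) and step 4,
$$(h_j-Qh_{j+1})^Ty=z_j^TMy\equiv z_j^Tv\pmod{R^{t+2}} .$$
Since $|z_j^Tv|\le nQR<R^{t+2}/2$, we have $a_j=z_j^Tv$. Then (1) and (5) give $f=\varphi(v)$.

The expansion in step 7 exists because $\gamma<\Delta<Q^s$. By (4), both $r-\gamma g_s$ and $Q^sg_s-g$ lie in $M\mathbb Z^n$. Therefore, modulo $\Delta$,
$$\varphi(r)\equiv\gamma\,\varphi(g_s)\equiv N\varphi(v)\,\varphi(g)^{-1}\varphi(Q^sg_s)\equiv\varphi(Nv).$$
Lemma 2.2 shows that $M^{-1}(Nv-r)$ is an integer vector. By (3) and $s\le10n\le R$, we have $\|r\|_\infty\le sQR^3\le N$. Thus P2 yields
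$$\|M^{-1}(Nv-r)\|_\infty\le N(R+1)<R^{t+6}/2 .$$
Step 8 consequently returns exactly $z=M^{-1}(Nv-r)$. Hence $v-Mz/N=r/N$, which proves (a).

For (b), step 1 takes $O(st)=O(n)$ products with short vectors. Steps 2, 3 and 6 and the computation of $\gamma$ involve integers of $O(nL)$ bits and cost $\tilde O(nL)$. Steps 4 and 8 cost $\tilde O(mtL)$ by Lemma 2.1.

In step 5, we multiply the $(s+1)\times n$ matrix with rows $h_j^T$ by the $n\times(t+2)$ matrix of base-$R$ digits of $y$. In step 7, we multiply the $n\times s$ matrix with columns $g_{s-j}$ by the $s\times t$ matrix of base-$R$ digits of the $\gamma_j$. All entries are short by (3), and propagating carries afterwards costs $\tilde O(ntL)$. As $t^2\le n$ and $s=O(n/t)$, each product splits into $O(n^2/t^4)$ products with dimensions $t^2,t,t$ in some order. Their total cost is $\tilde O(n^2t^{\theta-1}L)$.

For (c), take $t=1$ and store no checkpoints. In each solve, regenerate them one at a time from (2), accumulating the numbers $a_j$ in step 5 and the vector $r$ in step 7. This takes $O(n)$ products. Only a constant number of short vectors and $O(nL)$ further bits of data are retained at any time. ∎

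### 2.2 The Cyclic Perturbation

Now let $A\in\mathbb Z^{n\times n}$ satisfy $\|A\|,\|A^{-1}\|\le K$. Property P3 forces the group $\mathbb Z^n/M\mathbb Z^n$ to be cyclic. Adding the identity to a multiple of $A$ does not ensure this, as the case $A=I$ shows. We add two further terms and set
$$M:=R^2A+E,\qquad E:=I+R(T+D). \tag{6}$$
Here $T=(\tau_{i-j})$ is a Toeplitz matrix and $D=\operatorname{diag}(\delta_1,\dots,\delta_n)$. The numbers $\tau_i,\delta_i$ and the entries of $g,h$ are independent and uniform on $\{0,\dots,K^{10}-1\}$.

**Lemma 2.4** *The triple $(M,g,h)$ satisfies P1 and P2. Moreover, $\|E\|\le K^{12}R$ and $\|M^{-1}\|\le2K/R^2$. If $A$ has product cost $m$, then so does $M$.*

**Proof:** Property P1 is immediate, and $\|E\|\le1+R(n+1)K^{10}\le K^{12}R$. The singular values of $R^2A$ lie in $[R^2/K,KR^2]$, so those of $M$ lie in $[R^2/(2K),2KR^2]$. Passing to the maximum norm loses a factor of at most $\sqrt n$, which gives P2. A Toeplitz product is part of a polynomial product, and so reduces to multiplication of integers of $O(nL)$ bits. ∎

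In the next proof, $T$ deals with small primes and $D$ deals with large ones. Tracking the prime divisors of successive minors is a familiar device for random integer matrices; compare [20].

**Lemma 2.5** *Property P3 holds with probability at least $1/10$.*

**Proof:** Call a prime *bad* if it divides both $\det M$ and $h^T\operatorname{adj}(M)g$. The prime 2 is not bad, by P1. If $M$ has nullity one modulo $p$, then $\operatorname{adj}(M)\equiv uw^T$ for nonzero $u,w\in\mathbb F_p^n$. In that case $p$ is bad only if
$$h^Tu\equiv0\quad\text{or}\quad w^Tg\equiv0\pmod p. \tag{7}$$

*Odd primes $p\le K^4$.* Fix $D$, and suppose first that the $\tau_i$ and the entries of $g,h$ are exactly uniform modulo $p$. Let $v\in\mathbb F_p^n$ be nonzero, with first nonzero entry $v_l$. Then $(Tv)_i$ equals $\tau_{i-l}v_l$ plus terms involving only $\tau_j$ with $j<i-l$. Hence $Tv$ is uniform on $\mathbb F_p^n$, and so is $Mv$, because $R$ is a unit modulo $p$.

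The expected number of nonzero null vectors of $M$ is therefore less than one. By Markov's inequality, the nullity is at least one with probability at most $1/(p-1)$, and at least two with probability at most $1/(p^2-1)$. Given $M$ of nullity one, (7) has probability at most $2/p$. Thus $p$ is bad with probability at most
$$\frac1{p^2-1}+\frac2{p(p-1)} .$$
The sum of this expression over all odd integers $p\ge3$ is $\frac14+2(1-\log2)<0.864$.

The true joint distribution of the $4n-1$ residues is within total variation distance $4np/K^{10}$ of uniform. Summing over $p\le K^4$ adds at most $4/K$ to the bound.

*Primes $p>K^4$.* Each of our random integers falls in a given residue class modulo $p$ with probability at most $1/p+K^{-10}\le2K^{-4}$. Let $M_i$ be the leading $i\times i$ block of $M$. Its determinant is odd, hence nonzero, and has absolute value at most $R^{3n}$. It therefore has at most $60Ln\le K^2$ prime divisors.

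Fix $T$ and reveal $\delta_1,\dots,\delta_n$ in order. Suppose that $M$ has nullity at least two modulo $p$, and let $i\ge2$ be the first index for which $M_i$ does. Then $M_{i-1}$ and $M_i$ both have rank $i-2$ modulo $p$. In particular, $p$ divides $\det M_{i-1}$, a number determined before $\delta_i$ is revealed.

Choose a submatrix of $M_{i-1}$ of order $i-2$ that is nonsingular modulo $p$, taking the empty matrix if $i=2$. Border it by row $i$ and column $i$. The resulting minor must vanish modulo $p$. It is an affine function of $\delta_i$ with nonzero slope modulo $p$, so $\delta_i$ must lie in one specified residue class. A union bound over $i$ and the prime divisors of $\det M_{i-1}$ shows that some $p>K^4$ gives nullity at least two with probability at most $n\cdot K^2\cdot2K^{-4}\le2/K$.

Finally, given $M$, at most $K^2$ primes give nullity one. The probability that (7) holds for one of those exceeding $K^4$ is at most $4K^{-2}$.

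Altogether, a bad prime exists with probability at most $0.864+6/K+4/K^2<0.9$. ∎

These lemmas lead to our principal result for general matrices.

**Theorem 2.6** *Let $A\in\mathbb Z^{n\times n}$ have product cost $m$ and satisfy $\|A\|,\|A^{-1}\|\le K$. Fix an integer $1\le t\le\sqrt n$ and $0<\beta\le1/2$. There is a randomized setup of $\tilde O(mnL\log\beta^{-1})$ bit operations that succeeds with probability at least $1-\beta$. Upon success, the following hold simultaneously for all $b\in\mathbb Z^n$ with $\|b\|_\infty\le K$ and all $\epsilon\in(0,1)$.*

*(a) An $\epsilon$-solution of $Ax=b$ can be computed in*
$$\tilde O\big((mt+n^2t^{\theta-1})(L+\log\epsilon^{-1})\log\beta^{-1}\big)$$
*bit operations. For $t=\lfloor\sqrt n\rfloor$, the first factor is $O(m\sqrt n+n^{1.63})$.*

*(b) If the first factor is replaced by $mn$, the setup and the solves need only $\tilde O(nL\log\beta^{-1})$ bits of workspace.*

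**Proof:** Draw $O(\log\beta^{-1})$ independent triples by (6), and run the setup of Algorithm CL for each. Discard any triple for which rational reconstruction fails. By Lemma 2.5, some triple satisfies P3 with probability at least $1-\beta$. This event does not depend on any right-hand side. The cost bounds of Theorem 2.3 hold for all retained triples, since they depend only on the lengths of the numbers.

Let $v\in\mathbb Z^n$ with $\|v\|_\infty\le R$. Obtain $z$ from a triple satisfying P3, and let $x$ be a nearest integer vector to $R^2z/N$. Theorem 2.3(a) and Lemma 2.4 give
$$\|z/N\|\le(2K/R^2)\sqrt n\,(R+1)\le K^2/R .$$
By (6),
$$v-Ax=(v-Mz/N)+Ez/N+A(R^2z/N-x),$$
and hence
$$\|v-Ax\|_\infty\le1+K^{14}+K^2\le R/K. \tag{8}$$
We need not know which triple satisfies P3. Every triple produces a short candidate $x$, so we try them all and test $\|v-Ax\|_\infty\le R/K$ exactly.

Now suppose $b\ne0$. Set $v_0=b$, obtain $x_i$ from $v_i$ in this way, and set $v_{i+1}=K(v_i-Ax_i)$. Every $v_i$ is an integer vector with $\|v_i\|_\infty\le R$, and
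$$b-A\sum_{i<j}K^{-i}x_i=K^{-j}v_j. \tag{9}$$
Since $\|b\|\ge1$ and $\|v_j\|\le K^{21}$, it suffices to take $j=21+\lceil\log_K\epsilon^{-1}\rceil$. Statements (a) and (b) follow from parts (b) and (c) of Theorem 2.3. ∎

## 3 Preconditioned Iterations Revisited

The setup in Theorem 2.6 uses on the order of $n$ products regardless of the spectrum. To benefit from a favorable spectrum, we will apply that theorem to a smaller system inside an outer iteration. In Sections 3 and 4 we assume that
$$A=A^T,\qquad KA\in\mathbb Z^{n\times n},\qquad I\preceq A\preceq KI, \tag{10}$$
that $A$ has product cost $m$, and that right-hand sides $b$ are nonzero integer vectors with $\|b\|_\infty\le K$.

### 3.1 Review of the Second-Order Richardson Iteration

**Definition 1** Let $\alpha\in[K^{-2},1/2]$ be a power of two. An *$\alpha$-preconditioner* is a symmetric matrix $P$ with $\alpha^2P\preceq A\preceq P$, together with a routine that, given a short vector $w$, returns $P^{-1}w$ with error at most $K^{-22}\|w\|$.

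The routine need not be linear. The stability of the following iteration is classical [12]; we include a proof to control the lengths of the numbers.

**Proposition 3.1** *Given an $\alpha$-preconditioner and $v\in\mathbb Z^n$ with $\|v\|_\infty\le K^5$, one can compute a short vector $x\in K\mathbb Z^n$ with $\|v-Ax\|_\infty\le K^4$ in $O(L/\alpha)$ steps. Each step uses one call to the routine and $O^*(m)$ other bit operations. Consequently, an $\epsilon$-solution of $Ax=b$ takes $O^*(\alpha^{-1}\log(2/\epsilon))$ steps.*

**Proof:** Put $\sigma=1-\alpha$ and $x_0=x_{-1}=0$, and iterate
$$x_{i+1}=x_i+\sigma^2(x_i-x_{i-1})+P^{-1}(v-Ax_i)+f_i .$$
The vector $f_i$ accounts for the error of the routine and for rounding $x_{i+1}$ to multiples of $K^{-11}$. The errors $e_i=x_i-A^{-1}v$ satisfy
$$e_{i+1}=2\sigma Xe_i-\sigma^2e_{i-1}+f_i,\qquad X:=\frac{(1+\sigma^2)I-P^{-1}A}{2\sigma}.$$
The operator $X$ is self-adjoint for the norm $\|e\|_P=(e^TPe)^{1/2}$, and its spectrum lies in $[0,1]$. With $U_i$ denoting the Chebyshev polynomials of the second kind,
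$$e_i=\sigma^iU_i(X)e_0-\sigma^{i+1}U_{i-1}(X)e_0+\sum_{l<i}\sigma^{i-1-l}U_{i-1-l}(X)f_l .$$
Since $|U_i|\le i+1$ on $[-1,1]$, we obtain
$$\|e_i\|_P\le(2i+1)\sigma^i\|e_0\|_P+\alpha^{-2}\max_{l<i}\|f_l\|_P. \tag{11}$$

We have $I\preceq P\preceq K^5I$, $\|e_0\|_P\le K^8$ and $(2i+1)\sigma^i\le2/\alpha$. If $\|e_i\|_P\le K^{11}$, then $\|v-Ax_i\|\le K^{12}$, so $\|f_i\|\le2K^{-10}$ and $\|f_i\|_P\le K^{-7}$. By (11) and induction, these bounds hold for all $i$. In particular, all iterates are short.

After $O(L/\alpha)$ steps, (11) gives $\|e_i\|_P\le2K^{-3}$, and so $\|v-Ax_i\|\le1$. Rounding $x_i$ to $K\mathbb Z^n$ increases the residual by at most $K^3$. This proves the first assertion. The new residual is integral by (10), so we may multiply it by $K$ and repeat, as in (9). ∎

### 3.2 Confining the Large Eigenvalues to a Small System

Suppose that at most $k$ eigenvalues of $A$ exceed $\nu$, where $1\le k\le n$ and $1\le\nu\le K$. After increasing $\nu$ by a factor less than two, we may assume that it is a power of two.

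We use the following consequence of Cohen's sparse embedding theorem [4]. There is an efficiently sampled random matrix $S\in\{0,\pm2\}^{n\times k'}$, with $k\le k'=O(kL)$ and $O(L)$ nonzeros per row, such that for each fixed subspace of dimension at most $k$, with probability at least $1-1/(2K)$,
$$\|S^Tu\|\ge\|u\|\quad\text{for all }u\text{ in that subspace}. \tag{12}$$
Note that $\|S\|=O(K)$.

**Lemma 3.2** *Let $1\le t\le\sqrt k$ be an integer. With probability at least $1-1/K$, a setup of $O^*(mk)$ bit operations makes $P=A+\nu I$ an $\alpha$-preconditioner with $\alpha^{-1}=O(\sqrt\nu)$. Each call costs $O^*(mt+k^2t^{\theta-1})$ bit operations. Alternatively, each call costs $O^*(mk)$ and the total workspace is $O^*(n)$.*

**Proof:** The bound on $\alpha$ follows from $A\preceq P\preceq(1+\nu)A$. Let the columns of $V$ be orthonormal eigenvectors for the eigenvalues above $\nu$, and assume (12) for their span. Choose an odd $j=O(L)$ such that $\rho:=2^{-j}$ satisfies $(\|S\|+3)\rho\le K^{-22}$. Define
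$$C=\frac{A-\nu I}{2\nu},\qquad B=C^j,\qquad W=(I+B)BS,\qquad G=W^TW+\rho^2I .$$
None of these matrices is formed. On the range of $V$ we have $B\succeq0$, and on its orthogonal complement $-\rho I\preceq B\preceq0$.

For a given $w$, consider
$$F(c):=\|Wc-Bw\|^2+\rho^2\|c\|^2,$$
whose minimizer solves $Gc=W^TBw$. By (12), there is $c_0$ with $V^TSc_0=V^T(I+B)^{-1}w$ and $\|c_0\|\le\|w\|$. The vector $(I+B)Sc_0-w$ is orthogonal to $V$. Projecting its two terms onto the orthogonal complement shows that its norm is at most $(\|S\|+1)\|w\|$. Multiplying it by $B$, we conclude that
$$\min F\le F(c_0)\le(\|S\|+2)^2\rho^2\|w\|^2 .$$

The routine computes a vector $c$ with
$$\|Gc-W^TBw\|\le\rho^2\|w\|. \tag{13}$$
Since $G\succeq\rho^2I$, this implies $F(c)\le\min F+\rho^2\|w\|^2$, and hence $\|Wc-Bw\|\le K^{-22}\|w\|$. The routine then returns
$$x=\frac1{2\nu}\sum_{i<j}(-C)^i\,(w-BSc),$$
evaluated exactly. Because $P=2\nu(I+C)$ and $j$ is odd,
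$$Px-w=(I+B)(w-BSc)-w=Bw-Wc .$$
As $P\succeq I$, the vector $x$ has the accuracy required by Definition 1.

It remains to achieve (13). After multiplication by a common power of two, $G$ and $W^TBw$ are integral, and their norms and the norm of the inverse matrix are at most $2^{O(L^2)}$. A product with $G$ consists of $O(L)$ products with $A$, one with $S$ and one with $S^T$, all on numbers of $O(L^2)$ bits. It therefore costs $O^*(m)$ bit operations.

Apply Theorem 2.6 in dimension $k'$, with $L$ replaced by $O(L^2)$, with $\beta=1/(2K)$, and with $\log\epsilon^{-1}=O(L^2)$. This accuracy suffices because $\|W^TB\|\le2^{O(L^2)}$. Parts (a) and (b) of that theorem give the two sets of bounds. ∎

When every row of $A$ is sparse, a principal submatrix can serve as the small system.

**Lemma 3.3** *Suppose that $A$ is given explicitly and has at most $d\le n$ nonzeros per row. With probability at least $1-1/K$, a setup of $O^*(dn+d^3k^2)$ bit operations gives an $\alpha$-preconditioner with $\alpha^{-1}=O(\sqrt{d\nu})$. Each call costs $O^*(n+d^{2.5}k^{1.63})$ bit operations.*

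**Proof:** Let $J=\{i:A_{ii}>\nu\}$. The graph of $A$ has maximum degree at most $d-1$, so $J$ contains an independent set of size at least $|J|/d$. The corresponding principal submatrix is diagonal, with all entries above $\nu$. By eigenvalue interlacing, its order is at most $k$. Hence $|J|\le dk$.

Let $A_1$ and $A_2$ be the principal submatrices indexed by $J$ and its complement. Positive definiteness bounds every entry of $A_2$ by $\nu$ in absolute value, so $A_2\preceq d\nu I$. Put $P=2\operatorname{diag}(A_1,d\nu I)$. Then $A\preceq2\operatorname{diag}(A_1,A_2)\preceq P$.

Conversely, for $x=(x_1,x_2)$ we have $\|x_2\|\le\|x\|_A$, and therefore
$$\|(x_1,0)\|_A\le\|x\|_A+\sqrt{d\nu}\,\|x_2\|\le2\sqrt{d\nu}\,\|x\|_A .$$
It follows that $P\preceq10d\nu A$.

Applying $P^{-1}$ requires scalar divisions and, if $J$ is nonempty, a solve with $A_1$. This matrix has order at most $dk$ and at most $d^2k$ nonzeros. Apply Theorem 2.6(a) to $KA_1$, with $t=\lfloor\sqrt{|J|}\rfloor$, $\beta=1/K$, and $L$ increased by a constant factor. ∎

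## 4 An Adaptive Algorithm for Positive Definite Systems

We first record the bounds obtained when $k$ and $\nu$ are given, and then remove the need for spectral information in the determinant bound.

**Theorem 4.1** *Assume (10), and let $A$ have product cost $m$. Suppose that $1\le k\le n$ and $1\le\nu\le K$ are given and that at most $k$ eigenvalues of $A$ exceed $\nu$. Each setup below succeeds with probability at least $1-1/K$, and then serves all integer right-hand sides with $\|b\|_\infty\le K$.*

*(a) For any integer $1\le t\le\sqrt k$, after a setup of $O^*(mk)$ bit operations, each $\epsilon$-solution costs*
$$O^*\big(\sqrt\nu\,(mt+k^2t^{\theta-1})\log(2/\epsilon)\big).$$

*(b) If $A$ is given explicitly with at most $d$ nonzeros per row, then after a setup of $O^*(d^3(n+k^2))$ bit operations, each $\epsilon$-solution costs*
$$O^*\big(d^3\sqrt\nu\,(n+k^{1.63})\log(2/\epsilon)\big).$$

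**Proof:** Use Proposition 3.1 with Lemma 3.2 for (a), and with Lemma 3.3 for (b). ∎

If the small system were solved from scratch at each outer step, the number of products would be on the order of $k\sqrt\nu$. The checkpoints reduce this to $k+\sqrt\nu$, as for exact CG, over the following range.

**Corollary 4.2** *Under the assumptions of Theorem 4.1, suppose that $k\le\sqrt m$ or $\nu\le m^{0.74}$. Then, with probability at least $1-1/K$, an $\epsilon$-solution is obtained in $O^*(m(k+\sqrt\nu)\log(2/\epsilon))$ bit operations, including the setup.*

**Proof:** Put $q=\sqrt\nu$. By Theorem 4.1(a), it suffices to choose $t$ so that $qmt+qk^2t^{\theta-1}=O(m(k+q))$. If $k\le\sqrt m$, take $t=1$.

Otherwise $q\le m^{0.37}<k$, and we take $t=\lfloor\min\{k/q,\sqrt k\}\rfloor$. Then $qmt\le mk$. If $k\le q^2$, we have $k/q\le q$, and the second term is
$$O\big(kq^2(k/q)^\theta\big)=O(kq^{2.26})=O(km).$$
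If $k>q^2$, the second term is $O(qk^{1.63})$. This is again $O(km)$, because $q\le m^{0.37}$ and $k\le m$. ∎

The last algorithm follows the adaptive principle of [18]: it tests the preconditioner on the current residual and improves it only when the test fails. To *build* for a value $k$ means to run the small-workspace setup of Lemma 3.2 with $\nu=4$ and fresh randomness. The build may be invalid, for instance because $k$ is too small. We therefore abort any computation that exceeds the time or length bounds proved for a valid build.

**Algorithm ACL**

**Start:** Given $A$ satisfying (10), $b$, and $\epsilon\in(0,1)$.

1. Set $k=1$, $i=0$ and $v=b$. Build for $k$.
2. **While** $K^{6-i}>\epsilon$ **do**
   - (a) Run the iteration of Proposition 3.1 on $v$ to obtain $x\in K\mathbb Z^n$.
   - (b) **If** the computation aborts or $\|v-Ax\|_\infty>K^4$, **then** set $k=\min\{2k,n\}$, build for $k$, and go to step 2(a).
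   - (c) Output $x_i=x$, and set $v=K(v-Ax)$ and $i=i+1$.
3. Return $\sum_{l<i}K^{-l}x_l$.

**Theorem 4.3** *Assume (10), let $A$ have product cost $m$, and let $b$ be a nonzero integer vector with $\|b\|_\infty\le K$. Algorithm ACL returns an $\epsilon$-solution with probability one. It uses $O^*(n)$ bits of workspace and an expected number*
$$O^*\big(m\,(1+\log\det A)\log(2/\epsilon)\big)$$
*of bit operations.*

**Proof:** The test in step 2(b) ensures that $v$ remains integral with $\|v\|_\infty\le K^5$. As in (9), the residual of the returned vector is $K^{-i}v$. Its norm is at most $K^{6-i}\le\epsilon\|b\|$. The workspace bound follows from Lemma 3.2, since the outer iteration retains only a constant number of short vectors.

Because $A\succeq I$, at most $(\log\det A)/\log4$ eigenvalues exceed 4. Let $k_0$ be the first term of the sequence $1,2,4,\dots,n$ that is at least the number of such eigenvalues. Then $k_0\le2(1+\log\det A)$.

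A build with $k\ge k_0$ is valid with probability at least $1-1/K$, independently of the past. A valid build works for every residual, so no test fails after it. Hence the probability that at least $l$ further builds follow the first build with $k=k_0$ is at most $K^{-l}$.

A build or an execution of step 2(a) costs $O^*(mk)$, and step 2(c) is reached $O(\log(2/\epsilon))$ times. If at most $l$ further builds occur, the total cost is thus $O^*(2^lmk_0\log(2/\epsilon))$. Since $\sum_l(2/K)^l\le2$, the expectation has the stated bound. ∎

The time bound in Theorem 4.3 involves only $O^*(1)$ small solves per refinement round. It therefore does not need stored checkpoints or fast matrix multiplication, and Kelner's lifting combined with the reduction in Lemma 3.2 would also yield it. The stored checkpoints are what our proofs need for Theorem 2.6(a), Theorem 4.1 and Corollary 4.2.

## 5 Concluding Remarks

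Every polynomially conditioned matrix with $\tilde O(n)$ nonzero integer entries of $O(\log n)$ bits has an approximate inverse that can be built in $\tilde O(n^2)$ bit operations and applied in $\tilde O(n^{1.63})$. No separator or other structure in the sparsity pattern is required. For $A\succeq I$, the dependence on $\log\det A$ sought in [18] holds in finite precision with nearly linear workspace, up to powers of $L$.

These are complexity results. The products must be exact, so the theorems do not describe CG in ordinary floating-point arithmetic, and we make no claim of practical efficiency. The exponent $1.63$ equals $(3+\theta)/2$, and it decreases with any improvement in the corresponding exponent of rectangular matrix multiplication.

Two questions remain open. The first is whether $\tilde O(m\sqrt n)$ bit operations per solve can be achieved after an $\tilde O(mn)$ setup without fast matrix multiplication. The second is whether Corollary 4.2 holds when $k>\sqrt m$ and $\nu>m^{0.74}$ simultaneously. Our bounds do not match exact CG throughout that range.
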